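# Buried outliers in rank-one multiplicative perturbations of rotationally invariant normal random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the right eigenvectors of $\mathbf A(\mathbf I+s\,uu^*)$ align with $u$ when $\mathbf A$ is a large rotationally invariant normal matrix whose spectrum fills a planar region. We assume a rate of convergence for the mean density and a Poisson-type bound on clustering. Both hold for independent eigenvalues and for the Gaussian normal ensemble. Outliers solve an equation $\mathfrak t(z)=1/s$ outside the spectrum, and we show that its solutions inside the bulk also matter. If there is no solution, the largest squared overlap is of order $\log N/N$. If solutions exist and all lie in the bulk, it is of order $1/\log N$. Both constants are explicit. Each nondegenerate solution in the bulk carries of order $\log N$ aligned eigenvectors, whose inverse overlaps are asymptotically in arithmetic progression. For the two ensembles above, a radial density and a real $s<-1$ give a circle of solutions. When it lies in the bulk, this circle carries of order $\sqrt{N\log N}$ aligned eigenvectors.

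&nbsp;

The Baik–Ben Arous–Péché (BBP) transition links the appearance of an outlier to the appearance of an eigenvector aligned with the perturbation [1, 3]. For spiked covariance matrices at a fixed distance below the threshold, squared overlaps with the spike are at most $N^{-1+\varepsilon}$ [6]. Larger overlaps without a separated outlier are known in windows around the threshold that shrink with $N$. They are of order $N^{-1/3}$ for the critical spiked GUE [2], and of order one near a discontinuous transition [7].

For rotationally invariant non-Hermitian matrices, Bousseyroux and Potters [9] locate the outliers of $\mathbf A(\mathbf I+s\,uu^*)$ through the equation $\mathfrak t(z)=1/s$, and compute their overlaps and fluctuations. The additive model is treated in [8], bi-invariant matrices in [4], and eigenvectors of the spiked Ginibre matrix in [10]. The analysis of [9] takes place outside the limiting support.

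One example in [9] suggests a further question. There $\mathbf A$ is normal, with eigenvalues sampled from a triangle. For such a spectrum $\mathfrak t$ is continuous on the whole plane, and the outlier equation also has solutions inside the triangle. Do these solutions say anything about the matrix?

We show that they do, and call them *buried outliers*. They produce overlaps of order $1/\log N$, which can happen on an open set of couplings where there is no outlier. The multiplicative model also has a special feature. For a radial density $\mathfrak t$ is real, so buried outliers fill circles.

The closest work in method concerns the pairing between roots and critical points of random polynomials, due to Hanin [13], Kabluchko and Seidel [14], and O'Rourke and Williams [15]. That problem corresponds to $s=-1$ with $u$ spread equally over the eigenvectors of $\mathbf A$. We borrow from it the use of Rouché's theorem around each pole, and the $\sqrt{\log N}$ normalization of Cauchy sums [14, Theorem 5.1]. Those pairing theorems require the limiting Cauchy transform to be nonzero. Buried outliers are the points where the corresponding condition fails.

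## 1 General setting and main results

Let $\mathbf A=\mathbf U\operatorname{diag}(Z_1,\dots,Z_N)\mathbf U^*$, with $\mathbf U$ Haar unitary and independent of the $Z_j$. Fix $s\in\mathbb C\setminus\{0\}$, let $u$ be a deterministic unit vector, and set
$$\mathbf M=\mathbf A(\mathbf I+s\,uu^*).$$
Let $\rho$ be a bounded, compactly supported probability density on $\mathbb C$. The *bulk* $\mathcal B$ is the open set of points $z\ne0$ near which $\rho$ is positive and Hölder continuous. We assume throughout:

- **(H1)** The mean spectral measure of $\mathbf A$ has a density $\rho_N$, bounded uniformly in $N$. We have $\rho_N-\rho=O(N^{-1/2})$ in $L^1(\mathbb C)$ and locally uniformly in $\mathcal B$. Also, $\max_j\operatorname{dist}(Z_j,\operatorname{supp}\rho)\to0$ in probability.
- **(H2)** For every bounded Borel function $f\ge-1$,
$$\mathbb E\prod_j\bigl(1+f(Z_j)\bigr)\le\exp\Bigl(N\int f\rho_N\Bigr).$$

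Condition (H2) compares the spectrum with a Poisson process, in the spirit of [5]. We check in the appendix that both conditions hold for two *standard ensembles*, to which we attach a number $\beta$:

- **Independent eigenvalues** with density $\rho$. Here $\beta=2$.
- **The Gaussian normal ensemble**, in which the $Z_j$ are the eigenvalues of a complex Ginibre matrix and $\rho$ is uniform on the unit disc. Here $\beta=1$.

As in [9], the $\mathfrak t$-transform is
$$\mathfrak t(z)=\int\frac{w}{z-w}\,\rho(w)\,d^2w .$$
It is continuous on $\mathbb C$, with $\mathfrak t(0)=-1$ and $\mathfrak t(\infty)=0$. By the interior Hölder estimates for Newtonian potentials [11, Ch. 4], it is locally $C^{1,\alpha}$ in $\mathcal B$ for some $\alpha>0$. There $\bar\partial\mathfrak t=\pi z\rho\neq0$, and we write
$$\mathrm d\mathfrak t(y)=y\,\partial\mathfrak t+\bar y\,\bar\partial\mathfrak t,\qquad J=|\partial\mathfrak t|^2-|\bar\partial\mathfrak t|^2,\qquad a(z)=\pi|z|^2\rho(z).$$
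Let $\mathcal Z_s=\{z\in\mathbb C:\mathfrak t(z)=1/s\}$. A **buried outlier** is a point of $\mathcal Z_s\cap\mathcal B$. It is *nondegenerate* if $J\ne0$ there.

Almost surely every eigenspace of $\mathbf M$ is one-dimensional. For an eigenvalue $z$ with unit right eigenvector $\varphi_z$, set
$$\mathcal O(z)=|\langle u,\varphi_z\rangle|^2 .$$
Let $\mathcal O_{\max}(K)$ be the largest overlap among the eigenvalues in $K$, or $0$ if there are none, and let $\mathcal O_{\max}=\mathcal O_{\max}(\mathbb C)$. Limits are in probability as $N\to\infty$ unless stated otherwise. "With high probability" means with probability tending to one.

**Result 1.** Assume (H1) and (H2), and let $K\subset\mathbb C$ be closed.

**(i) Away from the solutions.** If $K\cap\mathcal Z_s=\emptyset$, then with high probability the eigenvalues in $K$ lie within $o(1)$ of $\operatorname{supp}\rho$, and $\mathcal O_{\max}(K)\le C\log N/N$. If $\mathcal Z_s=\emptyset$, then
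$$\frac N{\log N}\,\mathcal O_{\max}\longrightarrow\max_{z\in\operatorname{supp}\rho}\frac1{|1-s\,\mathfrak t(z)|^2}.\tag{1}$$

**(ii) At buried outliers.** If $K\cap\mathcal Z_s$ is nonempty and contained in $\mathcal B\cap\operatorname{int}K$, then
$$\log N\cdot\mathcal O_{\max}(K)\longrightarrow\max_{z\in K\cap\mathcal Z_s}\frac1{\pi|sz|^2\rho(z)}.\tag{2}$$
Nondegeneracy is not required.

**Remarks.**

- For normal $\mathbf A$, the overlap of an outlier found in [9] is the inverse of $|s|^2\int|w|^2|z-w|^{-2}\rho(w)\,d^2w$. In the bulk this integral diverges logarithmically. Cutting it off at the eigenvalue spacing $N^{-1/2}$ gives $a(z)\log N$, in agreement with (2).

- *Outliers force buried outliers.* Suppose that $\mathcal Z_s\cap\operatorname{supp}\rho$ consists of nondegenerate buried outliers, $n_+$ of them with $J>0$ and $n_-$ with $J<0$. Let $n_{\rm out}$ count the solutions outside the support, with multiplicity. Then
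$$n_{\rm out}=n_--n_+ .$$
Indeed, $\mathfrak t-1/s$ is holomorphic off the support and nonzero on its boundary, so it has finitely many zeros there. The indices of all its zeros add up to its winding number along a large circle, which is zero.

- *The triangle.* Figure 1 of [9] takes $s=20$ and $\rho$ uniform on the triangle whose vertices are the cube roots of unity. The nonzero moments are $\int w^{3k}\rho=2/((3k+1)(3k+2))$, so $\mathfrak t(1)>1/10$. Since $\mathfrak t$ is real on $[0,1]$ and $\mathfrak t(0)=-1$, there is a buried outlier in $(0,1)$. By symmetry, the three outliers in that figure are accompanied by at least three buried ones.

- *An open intermediate phase.* Take independent eigenvalues, uniform on the ellipse with semi-axes $1\pm\gamma$, where $0<\gamma<1$. Outside it, $z=g^{-1}+\gamma g$ with $|g|<1$, and $\mathfrak t=\gamma g^2$. Inside,
$$\mathfrak t\bigl(v(e^{i\theta}+\gamma e^{-i\theta})\bigr)=-1+v^2(1+\gamma e^{-2i\theta}),\qquad0\le v\le1 .$$
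The range of $\mathfrak t$ is therefore the convex hull of $-1$ and the disc of radius $\gamma$ centred at $0$. Outliers correspond to $|1/s|<\gamma$. If $s\neq-1$ and $1/s$ lies in the hull but outside the closed disc, there is no outlier and $\mathcal O_{\max}$ is of order $1/\log N$. Outside the hull it is of order $\log N/N$.

- The case where $\mathcal Z_s$ meets the edge of the support is not covered by (2). We also do not treat perturbations of higher rank.

Near a buried outlier $z_*$, we measure overlaps relative to the value in (2), and set
$$x(z)=|s|^2a(z_*)\log N\cdot\mathcal O(z).$$

**Result 2.** Assume (H1) and (H2). Let $z_*$ be a nondegenerate buried outlier, and let $K\subset\mathcal B$ be a closed disc centred at $z_*$ with $K\cap\mathcal Z_s=\{z_*\}$. Fix $x_0\in(0,1)$. Below, $\rho$, $a$, $J$ and the derivatives of $\mathfrak t$ are evaluated at $z_*$.

**(i) Number of aligned eigenvectors.** We have
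$$\frac{\#\{\text{eigenvalues }z\in K:\ x(z)\ge x_0\}}{\log N}\longrightarrow\frac{|\bar\partial\mathfrak t|^2}{|J|}\,\frac{1-x_0}{x_0}.\tag{3}$$
Let $\mathcal O_{(k)}$ be the $k$-th largest overlap in $K$. For any fixed $C$, uniformly in $1\le k\le C\log N$,
$$\frac1{|s|^2\,\mathcal O_{(k)}}=a\log N+\frac{|J|}{\pi\rho}\,k+o_{\mathbb P}(\log N).\tag{4}$$

**(ii) Eigenvector structure.** There is a random unit vector $\psi$ with the following property. For every $\varepsilon>0$ there is an $R$ such that, with high probability, all but $\varepsilon\log N$ of the eigenvalues counted in (3) lie within $R\sqrt{\log N/N}$ of $z_*$ and satisfy, for a suitable phase of $\varphi_z$,
$$\varphi_z=\sqrt{x(z)}\,\psi+\theta_z\,e_{j(z)}+o(1),\qquad|\theta_z|^2=1-x(z)+o(1).\tag{5}$$
The $e_{j(z)}$ are distinct members of an orthonormal eigenbasis of $\mathbf A$, and $\langle\psi,e_{j(z)}\rangle=o(1)$. The errors are uniform in $z$.

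**(iii) Fluctuations.** Let $\hat z$ be the eigenvalue in $K$ with the largest overlap. For the two standard ensembles,
$$\sqrt{\frac N{\log N}}\;\mathrm d\mathfrak t(\hat z-z_*)\tag{6}$$
converges in law to a centred circular complex Gaussian variable of variance $\beta a$.

**Remarks.**

- By (5), two of these eigenvectors satisfy $|\langle\varphi_z,\varphi_{z'}\rangle|^2=x(z)x(z')+o(1)$. The perturbation thus turns part of an orthonormal eigenbasis into a growing family of nearly parallel vectors.

- The limit (3) is the same for independent and for repelling eigenvalues. The limit law of (6) distinguishes them. One unit of $\beta$ comes from the eigenvectors of $\mathbf A$, and the second, when present, from its eigenvalues.

Suppose now that $\rho$ is radial. Integration over angles gives
$$\mathfrak t(z)=-\int_{|w|>|z|}\rho(w)\,d^2w .$$
The range of $\mathfrak t$ is $[-1,0]$, and every buried outlier is degenerate.

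**Result 3.** Consider one of the two standard ensembles, with $\rho$ radial, and let $s<-1$. Let $r$ satisfy $\int_{|w|>r}\rho=1/|s|$, and assume that the circle $|z|=r$ lies in $\mathcal B$. Define $x(z)$ with $z_*=r$. Then, for every $x_0\in(0,1)$,
$$\frac{\#\{\text{eigenvalues }z:\ x(z)\ge x_0\}}{\sqrt{N\log N}}\longrightarrow\pi r\sqrt{\rho(r)}\;\frac{1-x_0}{\sqrt{x_0\bigl(1+(\beta-1)x_0\bigr)}}.\tag{7}$$

**Remarks.**

- In contrast with (3), the count (7) depends on the correlations of the spectrum, through $\beta$.

- For the Gaussian normal ensemble, we obtain the largest overlap for every $s\neq0$. At $s=-1$ the vector $u$ is an eigenvector, and Result 1 gives the other cases:
$$\mathcal O_{\max}\sim\begin{cases}\dfrac{\log N}{N\operatorname{dist}(0,[1,1+s])^2},&s\notin(-\infty,-1],\\[2ex]1,&s=-1,\\[1ex]\dfrac1{s(s+1)\log N},&s<-1.\end{cases}$$
Here $[1,1+s]$ is a segment in $\mathbb C$. The value $s=-1$ singled out in [9] is thus the endpoint of a half-line of exceptional couplings.

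- *Normality cannot be dropped.* At $s=-2$ the perturbation is a reflection, and the Gaussian normal ensemble has $\mathcal O_{\max}\sim1/(2\log N)$. If $\mathbf A$ is instead a Ginibre matrix, then $\mathbf M$ is again Ginibre. Each of its eigenvectors is uniform on the sphere, and a union bound gives $\mathcal O_{\max}\le(1+o(1))\log N/N$ with high probability. The eigenvalues of $\mathbf A$ have the same joint law in the two cases.

## A Proofs

Write $L=\log N$, $m=\mathfrak t-1/s$, and $D_r(c)=\{z:|z-c|\le rN^{-1/2}\}$. A family of random variables has *bounded moments* if each norm $\|\cdot\|_p$, $p<\infty$, is bounded uniformly over the family for large $N$.

Choose an orthonormal eigenbasis $e_j$ of $\mathbf A$ with $\langle e_j,u\rangle\ge0$. By Haar invariance we may write
$$\langle e_j,u\rangle^2=\frac{E_j}{N\bar E},\qquad\bar E=\frac1N\sum_jE_j,$$
where the $E_j$ are independent exponential variables of mean one, independent of the $Z_j$. Set
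$$\Sigma(f)=\sum_jE_jf(Z_j),\qquad k_z(w)=\frac{w}{\sqrt N\,(z-w)},$$
$$F(z)=\Sigma(k_z)-\frac{\sqrt N\,\bar E}{s},\qquad\Phi(z)=\sum_j\sqrt{E_j}\,k_z(Z_j)\,e_j,\qquad H(z)=\|\Phi(z)\|^2 .$$
The determinant lemma gives
$$\det(z-\mathbf M)=-\frac{s}{\sqrt N\,\bar E}\,F(z)\det(z-\mathbf A).$$
Almost surely the $Z_j$ are nonzero, and they are distinct by Lemma 1 below. The eigenvalues of $\mathbf M$ are then exactly the zeros of $F$, with multiplicity. The eigenspace at a zero $z$ is spanned by $(z-\mathbf A)^{-1}\mathbf Au$, which is proportional to $\Phi(z)$. Since $\langle u,\Phi(z)\rangle=\sqrt{\bar E}/s$ at such a point,
$$\mathcal O(z)=\frac{\bar E}{|s|^2H(z)}.\tag{8}$$
As $\bar E\to1$, we need to find the zeros of $F$ at which $H$ is small.

We will split $F$, $H$ and $\Phi$ into a *near* part, coming from the $Z_j$ in a small disc, and a *far* part. The constant term of $F$ belongs to the far part. If $W$ is the sum of the near weights $E_j$, the Cauchy–Schwarz inequality gives
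$$|F^{\rm near}(z)|^2\le W\,H^{\rm near}(z).\tag{9}$$

### A.1 The assumptions and their consequences

For independent eigenvalues, (H1) is immediate and (H2) follows from $(1+x)^N\le e^{Nx}$.

The Gaussian normal ensemble is determinantal [12], with projection kernel
$$\mathcal K_N(z,w)=\frac N\pi e^{-N(|z|^2+|w|^2)/2}\sum_{k<N}\frac{(Nz\bar w)^k}{k!}.$$
Hence $\pi\rho_N(z)=\mathbb P(\Gamma_N>N|z|^2)$, where $\Gamma_N$ is a Gamma variable of shape $N$. This gives $\|\rho_N-\rho\|_{L^1}=\mathbb E|\Gamma_N/N-1|\le N^{-1/2}$. The rest of (H1) follows from Chernoff's bound. The left side of (H2) equals $\det(\mathbf I+\mathbf G)$, where $\mathbf G\ge-\mathbf I$ is the compression of multiplication by $f$ to the range of $\mathcal K_N$. Thus (H2) follows from $\det(\mathbf I+\mathbf G)\le e^{\operatorname{Tr}\mathbf G}$.

**Lemma 1.** Let $f$ be bounded and Borel, and put $\sigma^2=N\int|f|^2\rho_N$. Then
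$$\Bigl\|\Sigma(f)-N\int f\rho_N\Bigr\|_p\le C_p(\sigma+\|f\|_\infty),\tag{10}$$
and the same bound holds for $\sum_jf(Z_j)$. The number $n$ of points $Z_j$ in a Borel set satisfies $\mathbb P(n=0)\le e^{-\mathbb En}$. For $\delta\le r$, the expected number of $Z_j$ in a disc of radius $r$ that have another $Z_i$ within distance $\delta$ is at most $CN^2r^2\delta^2$.

*Proof.* We may take $f$ real. If $\sup(tf)<1$, integrating out the weights and applying (H2) gives
$$\mathbb E\,e^{t\Sigma(f)}\le\exp\Bigl(N\int\frac{tf}{1-tf}\,\rho_N\Bigr).\tag{11}$$
For $t=\pm\frac12(\sigma+\|f\|_\infty)^{-1}$, this yields $\mathbb E\,e^{t(\Sigma(f)-\mathbb E\Sigma(f))}\le e^{1/2}$, which proves (10). Conditional expectation given the $Z_j$ gives the unweighted version.

Next apply (H2) to $t$ times an indicator. The choice $t=-1$ gives the bound on $\mathbb P(n=0)$. Expanding at $t=0$ gives $\mathbb E\,n(n-1)\le(\mathbb En)^2$. Finally, every close pair lies in one of $O(r^2/\delta^2)$ discs of radius $2\delta$, and each of these contains $O(N^2\delta^4)$ pairs on average. ∎

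### A.2 Estimates at the scale of the eigenvalue spacing

Let $c$ range over a compact subset of $\mathcal B$, and call $Z_j$ near if $Z_j\in D_4(c)$. Put
$$\kappa_c=k_c\mathbf 1_{\mathbb C\setminus D_4(c)},\qquad X_c=F_c^{\rm far}(c),\qquad\Psi_c=\Phi_c^{\rm far}(c).$$

**Lemma 2.** There are variables $Q_c$ with bounded moments that dominate the number of near points, their total weight, the number of eigenvalues of $\mathbf M$ in $D_1(c)$, and
$$\sup_{z\in D_2(c)}\Bigl(|F_c^{\rm far}(z)-X_c|+|H_c^{\rm far}(z)-a(c)L|+\|\Phi_c^{\rm far}(z)-\Psi_c\|\Bigr).$$
Moreover,
$$\|X_c-\sqrt N\,m(c)\|_p\le C_p\sqrt L.\tag{12}$$
For $c\in D_{2L}(b)$, the $L^p$ norms of
$$X_c-X_b-\sqrt N\bigl(m(c)-m(b)\bigr)\qquad\text{and}\qquad\|\Psi_c-\Psi_b\|\tag{13}$$
are at most $C_p\sqrt{\log L}$.

*Proof.* **Far sums.** The function $\kappa_c$ is uniformly bounded. By (H1), Hölder continuity and polar integration,
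$$N\!\int|\kappa_c|^2\rho_N=a(c)L+O(1),\qquad N\!\int\kappa_c^2\,\rho_N=O(1),\qquad N\!\int|\kappa_c|^4\rho_N=O(1).\tag{14}$$
Condition (H1) also gives $\mathbb EF_c^{\rm far}(z)=\sqrt N\,m(z)+O(1)$ for $z\in D_3(c)$. Since $\sqrt N(\bar E-1)$ has bounded moments, (12) follows from (10). So do the bounds on the number and weight of the near points.

For $z\in D_3(c)$ and $w\notin D_4(c)$,
$$|k_z(w)-k_c(w)|\le\chi(w):=\frac{12|w|}{N|w-c|^2}.$$
Set $\chi=0$ on $D_4(c)$. Then $\chi$ is bounded and $N\int(\chi^2+\chi|\kappa_c|)\rho_N=O(1)$. The variations of $H_c^{\rm far}$ and $\Phi_c^{\rm far}$ from their values at $c$ are bounded by $\Sigma(\chi^2+2\chi|\kappa_c|)$ and $\Sigma(\chi^2)^{1/2}$. These have bounded moments, as does $H_c^{\rm far}(c)-a(c)L$ by (14).

Because $m$ is locally Lipschitz, (10) also shows that $F_c^{\rm far}(z)-X_c$ has bounded moments for $z\in D_3(c)$. Cauchy's formula on $\partial D_3(c)$ controls its supremum over $D_2(c)$.

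For (13), it suffices by (10) to show that $N\int|\kappa_c-\kappa_b|^2\rho_N=O(\log L)$. On $D_{4L}(b)$, bound the two kernels separately. Outside this disc, use $|k_c-k_b|\le CL|w|/(N|w-b|^2)$.

**Number of eigenvalues.** Let $n_c$ be the number of zeros of $F$ in $D_1(c)$, let $\nu_c$ be the number of near points, and put $d=\sqrt N\min_j|Z_j-c|$. Fix a small $\delta>0$. By (H1) and Lemma 1,
$$\mathbb P(d\le t)\le Ct^2,\qquad\mathbb P(d>t)\le e^{-c_0t^2}\quad(t\le\delta\sqrt N).$$
Since $n_c\le N$, we may restrict to the event $\mathcal E=\{d\le\delta\sqrt N\}$.

On $\mathcal E$, the value $F(c)$ is an affine function of the weight of the closest point, with slope of modulus at least $|c|/(2d)$. That weight has density at most one. Hence
$$\mathbb P(|F(c)|\le t,\ \mathcal E)\le Ct\,\mathbb E[d\mathbf 1_{\mathcal E}]\le C't .$$
Let $Y$ be the average of $|F-F(c)|$ over $\partial D_2(c)$. The far estimate and the bound $N\int_{D_4(c)}|k_z|\rho_N=O(1)$ give $\mathbb EY=O(1)$. Jensen's formula for the meromorphic function $F$ yields
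$$n_c\log2\le\log(1+Y)+\log^+\frac1{|F(c)|}+\nu_c\log^+\frac2d .$$
Each term has bounded moments on $\mathcal E$. ∎

Fix a buried outlier $z_*$ and write $a=a(z_*)$. For $q>0$, let
$$\mathcal N(\Lambda,q)=\#\{\text{eigenvalues }z\in\Lambda:\ H(z)\le(1+q)aL\}.$$
All limits found below are continuous in $q$. By (8), counting eigenvalues with $x(z)\ge x_0$ therefore amounts to taking $q=(1-x_0)/x_0$.

**Lemma 3.** For fixed $q$, uniformly over Borel sets $\Lambda$ in a compact subset of $\mathcal B$,
$$\mathbb E\,\mathcal N(\Lambda,q)\le CN\int_{\Lambda+D_1(0)}\Bigl(1+\frac{N|m(c)|^2}{L}\Bigr)^{-3}d^2c .$$

*Proof.* If $D_1(c)$ contains a counted eigenvalue, then (9) gives $|X_c|\le Q_c+C\sqrt{Q_cL}$. By (12) and Markov's inequality, this has probability at most $C(1+N|m(c)|^2/L)^{-6}$. Since $\|n_c\|_2=O(1)$, the Cauchy–Schwarz inequality bounds $\mathbb E\,\mathcal N(D_1(c),q)$ by a constant times the integrand. Now integrate over $c$, noting that each eigenvalue belongs to $D_1(c)$ for a set of $c$ of area $\pi/N$. ∎

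### A.3 The neighbourhood of a buried outlier

Here $z_*$ may be degenerate. Write
$$\zeta=\sqrt N(z-z_*),\qquad\zeta_j=\sqrt N(Z_j-z_*),\qquad\ell(\zeta)=X_{z_*}+\mathrm d\mathfrak t(\zeta),\qquad\Xi_{z_*}=X_{z_*}/\sqrt L .$$
The variables $\Xi_{z_*}$ are tight by (12). Put $\epsilon_N=\sqrt{L/N}$.

**Lemma 4.** For every fixed disc or rectangle $\Lambda$ and every $q>0$,
$$\frac1L\,\mathcal N(z_*+\epsilon_N\Lambda,q)-\rho(z_*)\int_\Lambda\exp\Bigl(-\frac{|\Xi_{z_*}+\mathrm d\mathfrak t(y)|^2}{qa}\Bigr)d^2y\longrightarrow0 .\tag{15}$$

*Proof.* **Step 1: approximation on a grid.** Let $\eta=1/100$. Consider the $O(L^2)$ points $c$ whose coordinate $\zeta$ lies in $\frac12(\mathbb Z+i\mathbb Z)$ and has modulus at most $L+1$. By a union bound, with high probability all the $Q_c$, and all the quantities (13) with $b=z_*$, are at most $L^\eta$ in modulus. We work on this event.

In this range, $\sqrt N\,m(z)=\mathrm d\mathfrak t(\zeta)+o(1)$ and $a(z)L=aL+o(1)$. Hence, for $z\in D_1(c)$,
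$$\begin{aligned}F(z)&=\ell(\zeta)+F_c^{\rm near}(z)+O(L^\eta),\\H(z)&=aL+H_c^{\rm near}(z)+O(L^\eta),\\\Phi(z)&=\Psi_{z_*}+\Phi_c^{\rm near}(z)+O(L^\eta).\end{aligned}\tag{16}$$
By (9), every eigenvalue with $|\zeta|\le L$ satisfies
$$|\ell(\zeta)|^2\le CL^\eta\bigl(H(z)-aL+CL^\eta\bigr).\tag{17}$$

**Step 2: pairing.** Fix $R$. Call $j$ *regular* if
$$|\zeta_j|\le R\sqrt L,\qquad|\ell(\zeta_j)|\ge L^{2/5},\qquad\min_{i\ne j}|\zeta_i-\zeta_j|\ge L^{-1/5}.$$
For regular $j$, on the disc $|\zeta-\zeta_j|\le L^{-3/10}$, the first line of (16) becomes
$$F(z)=\ell(\zeta_j)+\frac{E_jZ_j}{\zeta-\zeta_j}+O(L^{1/5+\eta}).$$
Thus $(\zeta-\zeta_j)F=(\zeta-\zeta_j)\ell(\zeta_j)+O(L^\eta)$. The main term has modulus at least $L^{1/10}$ on the boundary. By Rouché's theorem the disc contains exactly one eigenvalue $\lambda_j$, and $E_jk_{\lambda_j}(Z_j)=-(1+o(1))\ell(\zeta_j)$. These discs are disjoint.

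The other near points contribute $O(L^{2/5+\eta})$ to $H(\lambda_j)$. Uniformly over regular $j$, we obtain
$$H(\lambda_j)=aL+(1+o(1))\frac{|\ell(\zeta_j)|^2}{E_j}+O(L^{1/2}),\tag{18}$$
$$\Phi(\lambda_j)=\Psi_{z_*}+\sqrt{E_j}\,k_{\lambda_j}(Z_j)\,e_j+O(L^{1/4}).\tag{19}$$

**Step 3: the exceptions.** We show that the window $|\zeta|\le R\sqrt L$ contains only $o(L)$ irregular points $\zeta_j$, and only $o(L)$ eigenvalues other than the $\lambda_j$.

Since $\bar\partial\mathfrak t\ne0$, the map $\mathrm d\mathfrak t$ is nonzero. The set $\{|\ell|\le2L^{2/5}\}$ therefore lies in a strip of width $O(L^{2/5})$. Its intersection with the window is covered by $O(L^{9/10})$ of the grid discs $D_1(c)$. The points within distance one of the boundary of the window are covered by $O(L^{1/2})$ more.

By Lemma 1, the expected number of points in the window that violate the separation condition is $O(L^{3/5})$. With high probability there are at most $L^{7/10}$ of them, and we cover their unit neighbourhoods as well. All these grid discs together contain $O(L^{9/10+\eta})$ eigenvalues of $\mathbf A$ and of $\mathbf M$, and they cover every irregular point of the window.

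At any remaining eigenvalue, (16) gives $|F_c^{\rm near}|\ge L^{2/5}$. The eigenvalue therefore lies within $O(L^{\eta-2/5})$ of some $\zeta_j$. This $j$ is regular, so the eigenvalue is $\lambda_j$.

**Step 4: counting.** Let $S$ and $I$ be Borel sets. Conditioning on the $Z_j$ and using Lemma 1, we find that
$$\#\{j:Z_j\in S,\ E_j\in I\}\ \text{ has mean }N\!\int_S\rho_N\int_Ie^{-t}dt\ \text{ and variance at most }C\Bigl(1+N\!\int_S\rho_N\Bigr).\tag{20}$$
It follows that $L^{-1}\sum_j\delta_{(\zeta_j/\sqrt L,\,E_j)}$, restricted to $\{|y|\le R\}\times\mathbb R_+$, converges weakly in probability to $\rho(z_*)\,d^2y\,e^{-t}dt$.

Choose $R$ so that $\overline\Lambda\subset\{|y|<R\}$. By (18) and Step 3, the count in (15) is, up to $o(1)$, sandwiched between the masses that this empirical measure gives to the sets
$$\{(y,t):\ y\in\Lambda',\ |\Xi_{z_*}+\mathrm d\mathfrak t(y)|^2\le q'at\},$$
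with $(\Lambda',q')$ slightly smaller and slightly larger than $(\Lambda,q)$. For every value of $\Xi_{z_*}$, these sets have boundaries of zero limiting measure. Along any subsequence on which $\Xi_{z_*}$ converges in law, it converges jointly with the empirical measure, whose limit is deterministic. The continuous mapping theorem then gives (15) along that subsequence, and tightness concludes the proof. ∎

**Lemma 5.** For the two standard ensembles, $\Xi_b$ converges in law to a centred circular complex Gaussian variable of variance $\beta a(b)$ at each buried outlier $b$. For two distinct buried outliers the convergence is joint and the limits are independent.

*Proof.* We have $X_b=\Sigma(\kappa_b)-\mathbb E\Sigma(\kappa_b)+O_{\mathbb P}(1)$. In addition to (14),
$$N\Bigl|\int\kappa_b\rho_N\Bigr|^2=O(1),\qquad N\int|\kappa_b\kappa_{b'}|\rho_N=O(1)\quad(b\ne b').$$
For independent eigenvalues, Lyapunov's theorem gives the claim, with $\beta=\mathbb EE_1^2=2$.

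For the Gaussian normal ensemble, apply Lyapunov's theorem conditionally on the $Z_j$ to the sums $\sum_j(E_j-1)\kappa_b(Z_j)$. By Lemma 1, the conditional covariances and the sums of fourth powers differ from their means by $O_{\mathbb P}(1)$. This gives the stated limit with $\beta=\operatorname{Var}E_1=1$. It remains to show that $\sum_j\kappa_b(Z_j)$ has bounded variance.

Multiply $k_b$ by a piecewise linear cutoff, radial about $b$, which vanishes on $D_4(b)$, equals one from $\partial D_5(b)$ out to a small fixed distance $\delta$, and vanishes beyond $2\delta$. The product $f$ is supported in a fixed compact subset of the open unit disc, and
$$\int|\nabla f|^2=O(1),\qquad N\int|\kappa_b-f|^2\rho_N=O(1).$$
Lemma 1 handles $\kappa_b-f$. On the support of $f$, completing the exponential series in $\mathcal K_N$ causes an exponentially small error. The determinantal variance formula then gives
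$$\operatorname{Var}\sum_jf(Z_j)=\frac{N^2}{2\pi^2}\iint|f(z)-f(w)|^2e^{-N|z-w|^2}d^2z\,d^2w+o(1).$$
This is bounded, because $\int|f(z+h)-f(z)|^2d^2z\le|h|^2\int|\nabla f|^2$. ∎

### A.4 Proof of Result 1

**Part (i).** With high probability the spectra of $\mathbf A$ and $\mathbf M$ lie in a fixed disc. Take a grid of mesh $N^{-3}$ in this disc. In this part only, call $Z_j$ near a grid point $c$ if $|Z_j-c|\le N^{-2/3}$.

By (H1), the mean of $N^{-1/2}F_c^{\rm far}(c)$ is $m(c)+o(1)$, uniformly in $c$. By (10), its fluctuation has $L^p$ norm $O(N^{-1/3})$, and $\|H_c^{\rm far}(c)\|_p=O(N^{1/3})$. Moving the argument by $O(N^{-3})$ changes these sums negligibly. A union bound shows that with high probability, for every $z$ in the disc and its closest grid point $c$,
$$F_c^{\rm far}(z)=\sqrt N\bigl(m(z)+o(1)\bigr),\qquad H_c^{\rm far}(z)\le N^{1/2}.\tag{21}$$

Each near set is contained in one of $O(N)$ fixed discs of radius $N^{-1/2}$. By (11), the total weight $W$ of such a disc satisfies $\mathbb E\,e^{tW}\le C_t$ for every $t<1$. Hence, with high probability, every near set has total weight at most $(1+o(1))L$.

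On $K$, the function $|m|$ is bounded below. At an eigenvalue $z\in K$, (21) forces the near set to be nonempty, so $z$ lies within $o(1)$ of $\operatorname{supp}\rho$. Combining (8), (9) and (21) gives
$$\mathcal O(z)\le(1+o(1))\frac{L}{N|s\,m(z)|^2}.$$
This proves the first assertion and the upper bound in (1).

For the lower bound, take a small disc centred at a maximizer in (1). With high probability it contains at least $c_0N$ of the $Z_i$. Let $j$ index the largest weight among them, so that $E_j/L\to1$. Given the positions, $j$ is uniform among these indices. By Lemma 1, only $O_{\mathbb P}(N^{2/3})$ of them have a neighbour within $3N^{-2/3}$. So with high probability $Z_j$ has no such neighbour.

For $|z-Z_j|\le\frac12N^{-2/3}$, we then have
$$N^{-1/2}F(z)=m(Z_j)+o(1)+\frac{E_jZ_j}{N(z-Z_j)}.$$
Rouché's theorem, applied after multiplication by $z-Z_j$, gives an eigenvalue in this disc. At that eigenvalue, $H=(1+o(1))N|m(Z_j)|^2/E_j$. Shrinking the disc around the maximizer proves (1).

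**Part (ii).** For $c$ in a compact subset of $\mathcal B$, put
$$f_c(w)=\frac{|w|^2}{N(|w-c|+N^{-1/2})^2}.$$
Then $H\ge\Sigma(f_c)$ on $D_1(c)$. Also $\mathbb E\Sigma(f_c)=a(c)L+O(1)$ and $N\int f_c^2\rho_N=O(1)$. By (11), for every $t>0$,
$$\mathbb E\,e^{-t(\Sigma(f_c)-\mathbb E\Sigma(f_c))}\le e^{Ct^2}.$$
Thus $\mathbb P(\Sigma(f_c)\le a(c)L-L^{2/3})\le e^{-c_0L^{4/3}}$. A union bound over $O(N)$ centres gives, with high probability,
$$H(z)\ge(1-o(1))\,a(z)L$$
uniformly on the compact set. Apply this on a small neighbourhood of $K\cap\mathcal Z_s$, and apply part (i) on the rest of $K$. This gives the upper bound in (2).

Now let $z_*\in K\cap\mathcal Z_s$ and $q>0$. Since $\Xi_{z_*}$ is tight, the integral in (15) over the unit disc is bounded away from zero in probability. So with high probability some eigenvalue within $\epsilon_N$ of $z_*$ has $H\le(1+q)a(z_*)L$. Letting $q\downarrow0$ gives the lower bound. ∎

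### A.5 Proof of Result 2

**Part (i).** By nondegeneracy, $|m(c)|\ge c_0|c-z_*|$ on a neighbourhood of $K$. Lemma 3 gives, uniformly in $R\ge2$,
$$\mathbb E\,\mathcal N\bigl(K\setminus D_{R\sqrt L}(z_*),q\bigr)\le CLR^{-4}.\tag{22}$$
Apply Lemma 4 to the disc of radius $R$ and let $R\to\infty$. The Gaussian integral over the whole plane does not depend on $\Xi_{z_*}$, so
$$\frac{\mathcal N(K,q)}{L}\longrightarrow\frac{\pi\rho\,a}{|J|}\,q .$$
Since $\pi\rho a=|\bar\partial\mathfrak t|^2$, this is (3). By Result 1, the smallest value of $H$ among the eigenvalues in $K$ is $(1+o_{\mathbb P}(1))aL$. Inverting the monotone counting function gives (4).

**Part (ii).** Take $\psi=\Psi_{z_*}/\|\Psi_{z_*}\|$. By part (i) and Lemma 4, we can choose $R$ so that the number of counted eigenvalues outside $D_{R\sqrt L}(z_*)$, divided by $L$, is below $\varepsilon/2$ with probability arbitrarily close to one. The radius needed depends on this probability, because the centre of the cloud fluctuates on the scale $\epsilon_N$. **The localization clause of (ii) must therefore be read with $R=R_N$ tending to infinity arbitrarily slowly; for a fixed $R$, it holds with probability at least $1-\varepsilon$ for large $N$.** The rest of (ii) holds with high probability, as we now show.

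For fixed $R$, Step 3 of Lemma 4 shows that all but $o(L)$ of the eigenvalues in the window are of the form $\lambda_j$. On the event of Step 1,
$$\|\Psi_{z_*}\|^2=aL+O(L^\eta),\qquad|\langle e_j,\Psi_{z_*}\rangle|\le C\sqrt{E_j}=O(L^\eta).$$
Divide (19) by $\sqrt{H(\lambda_j)}$ and use (8) and (18). This gives (5) and $\langle\psi,e_j\rangle=o(1)$. By a diagonal argument, these conclusions persist when $R=R_N\to\infty$ slowly enough. By (22), the counted eigenvalues outside the window then number $o_{\mathbb P}(L)$.

**Part (iii).** The affine map $\ell$ has a unique zero $\zeta_0$, and $\zeta_0/\sqrt L$ is tight. Up to an event of arbitrarily small probability, we may assume $|\zeta_0|\le R\sqrt L/2$ with $R$ fixed.

Tile the $\zeta$-plane by squares of side $L^{2/5}$. The window meets $O(L^{1/5})$ of them. By (20) and Chebyshev's inequality, with high probability each of these contains at least $c_0L^{4/5}$ points with $E_j\ge1$. On one square inside the window, $L^{2/5}\le|\ell|\le CL^{2/5}$. At most $L^{7/10}$ points violate the separation condition, so this square contains a regular $j$ with $E_j\ge1$. By (18),
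$$H(\hat z)\le H(\lambda_j)\le aL+CL^{4/5}.$$
Taking $R=\sqrt L$ and $q=1$ in (22) shows that $\hat z\in D_L(z_*)$ with high probability. Then (17) gives
$$\ell\bigl(\sqrt N(\hat z-z_*)\bigr)=O(L^{2/5+\eta})=o(\sqrt L).$$
The variable (6) therefore equals $-\Xi_{z_*}+o_{\mathbb P}(1)$, and Lemma 5 concludes the proof. ∎

### A.6 Proof of Result 3

The set $\mathcal Z_s$ is the circle $|z|=r$. At $b=re^{i\theta}$,
$$a=\pi r^2\rho(r),\qquad\mathrm d\mathfrak t(y)=2\pi r\rho(r)\operatorname{Re}(e^{-i\theta}y).$$
By Result 1(i), with high probability no counted eigenvalue lies outside a fixed thin annulus around the circle. Inside this annulus, $|m(z)|\ge c_0\bigl||z|-r\bigr|$. By Lemma 3, the expected contribution of its part with $\bigl||z|-r\bigr|>R\epsilon_N$ is at most $CR^{-5}\sqrt{NL}$.

It remains to treat $S_R=\{\,\bigl||z|-r\bigr|\le R\epsilon_N\}$. Let $S_{R,\theta}$ be its sector of angular width $\epsilon_N/r$ centred at the angle $\theta$. Since $L/\epsilon_N=\sqrt{NL}$,
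$$\frac{\mathcal N(S_R,q)}{\sqrt{NL}}=r\int_0^{2\pi}\frac{\mathcal N(S_{R,\theta},q)}{L}\,d\theta .$$
After recentring and division by $\epsilon_N$, each sector converges to a rectangle with radial side $2R$ and tangential side $1$. Apply Lemma 4 to slightly smaller and slightly larger rectangles. For each $\theta$, this gives
$$\frac{\mathcal N(S_{R,\theta},q)}{L}-G_R(\Xi_{re^{i\theta}})\longrightarrow0,\qquad G_R(\xi)=\rho(r)\int_{-R}^Re^{-|\xi+2\pi r\rho(r)y|^2/(qa)}\,dy .$$
Each sector is covered by $O(L)$ discs $D_1(c)$. By Lemma 2, the difference is therefore bounded in $L^2$, uniformly in $\theta$. Hence it tends to zero in $L^1(d\theta\otimes\mathbb P)$.

The function $G_R$ is bounded and continuous. By Lemma 5, the covariance of its values at two distinct angles tends to zero. Dominated convergence for the first two moments gives
$$\frac{\mathcal N(S_R,q)}{\sqrt{NL}}\longrightarrow2\pi r\,\mathbb E\,G_R(\Xi),$$
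where $\Xi$ is a centred circular Gaussian variable of variance $\beta a$. Its imaginary part has variance $\beta a/2$. As $R\to\infty$, the limit increases to
$$\sqrt{\pi qa}\;\mathbb E\,e^{-(\operatorname{Im}\Xi)^2/(qa)}=\sqrt{\pi a}\,\frac{q}{\sqrt{q+\beta}} .$$
Substituting $q=(1-x_0)/x_0$ gives (7). ∎
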